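# How Expressive Must Hallucinated Controls Be? Sharp Regret Rates for Optimistic Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

H-UCRL reduces optimistic exploration to greedy planning by adding a *hallucination policy*, which picks the next state inside the model's confidence interval. Its guarantees assume that this policy can reproduce the true dynamics, whereas implementations search a restricted class. We determine the cost of this restriction for systems with Gaussian noise. With $K$-Lipschitz hallucination policies and the best exploration scale, the worst-case regret over $T$ episodes is of order $\sqrt T+(T/K)^{2/3}$. For smooth kernels and policies it is of order $\sqrt T+T^{5/8}K^{-3/4}$. Hence $K=T^{1/4}$, respectively $K=T^{1/6}$, is necessary and sufficient for $\sqrt T$ regret. For the best class of VC dimension $M$ on a $p$-dimensional state space, the regret is of order $\sqrt T+TM^{-2/p}$. In particular, open-loop hallucination and ReLU networks of fixed size can incur linear regret. These rates are tight up to logarithmic factors for Gaussian process models with the squared exponential kernel, even if the scale is tuned adaptively. Finally, polylogarithmically many parameters suffice if the hallucination policy reads the model's prediction instead of the state.

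## 1 Introduction

Optimistic model-based reinforcement learning plans with the most favorable dynamics that are consistent with the data. H-UCRL (Curi et al., 2020) makes this search practical. It writes candidate dynamics as $\mu+\beta\sigma\eta$, where $\mu$ and $\sigma$ are the model's mean and uncertainty, and passes $\eta$ to an ordinary policy optimizer as an additional action. The algorithm is optimistic because one choice of $\eta$, the normalized error $(f-\mu)/(\beta\sigma)$, recovers the true dynamics $f$.

This function can be very irregular. Consider an agent that has always chosen the action $a=0$, perhaps because actuation is penalized. Its model is nearly certain at $a=0$, and $\sigma\approx|a|$ nearby. If the model has the wrong input gain, the normalized error resembles $\operatorname{sign}(a)$. It therefore jumps wherever a controller's action changes sign.

Curi et al. (2020, Appendix E) bound the Lipschitz constant of the normalized error by a multiple of $\sigma_{\min}^{-2}$. For Gaussian process (GP) models this can be of order $T$, and the quotient rule only lowers it to $\sqrt T$. The $\eta$ that is optimized in practice is a small network or an action sequence. *How expressive does it have to be?*

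**Contributions.** We show that the hallucination policy need not represent the truth. It suffices that its errors point uphill in value, which makes their cost second order (Section 3). We then prove matching lower bounds that hold under adaptive tuning of the exploration scale (Section 4). The results are as follows, up to logarithmic factors.

| Hallucination class | Model and optimal policy | Regret | Needed for $\sqrt T$ |
|---|---|---|---|
| $K$-Lipschitz | Lipschitz | $\sqrt T+(T/K)^{2/3}$ | $K=T^{1/4}$ |
| $K$-Lipschitz | smooth | $\sqrt T+T^{5/8}K^{-3/4}$ | $K=T^{1/6}$ |
| best of VC dimension $M$ | Lipschitz | $\sqrt T+TM^{-2/p}$ | $M=T^{p/4}$ |
| open loop | smooth | $T$ | impossible |

Thus, widening the confidence intervals can compensate for a bounded Lipschitz constant, but not for bounded capacity. We also give two other parameterizations, which remove the growth of $K$ and the polynomial growth of $M$, respectively.

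**Related Work.** Moldovan et al. (2015) introduced virtual controls for optimistic planning in deterministic systems, where an open-loop sequence is enough. Curi et al. (2020) extended the idea to stochastic systems and proved regret bounds. Hallucination policies have since been used for robust and constrained control (Curi et al., 2021; Ganguly et al., 2026), causal Bayesian optimization (Sussex et al., 2023) and active exploration (Sukhija et al., 2023). To our knowledge, these analyses optimize over all bounded $\eta$ or over a class that contains the truth. We know of no regret bound for nonlinear systems without this condition, and of no lower bound in terms of the class.

For linear-quadratic control, Abeille and Lazaric (2020) obtain optimism from linear feedback after relaxing the confidence constraint. Sukhija et al. (2025) replace hallucination by a reward bonus, to which our lower bounds do not apply.

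We use the simulation lemma (Kearns and Singh, 2002) and a Gaussian change of measure as in Kakade et al. (2020). Second-order sensitivity to model error is familiar from certainty equivalent control (Mania et al., 2019). There it comes from stationarity of the optimal controller, while here it comes from choosing the sign of the error. Our VC argument follows the approximation lower bounds of Maiorov and Ratsaby (1999).

## 2 Problem Statement and Background

We consider states $s\in\mathbb R^p$, actions in a compact set $\mathcal A\subset\mathbb R^q$, and unknown dynamics

$$s_{n+1}=f(s_n,a_n)+\omega_n,\qquad n=0,\dots,N-1,\tag{1}$$

where $s_0,\omega_0,\dots,\omega_{N-1}$ are independent standard Gaussian vectors. All functions are measurable, $|\cdot|$ is the Euclidean norm, and $C,c$ denote positive absolute constants.

### 2.1 Model-based Reinforcement Learning

**Objective.** A policy $\pi=(\pi_0,\dots,\pi_N)$ selects $a_n=\pi_n(s_n)$. The known rewards $r_n(s,a)\ge0$ are normalized so that $\sum_{n=0}^N\sup r_n\le1$. We write $J(\tilde f,\pi)$ for the expected total reward when $f$ is replaced by $\tilde f$, which may depend on $n$. Given a policy set $\Pi$ with optimal element $\pi^*$, the regret of the policies $\pi^1,\dots,\pi^T$ is

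$$R_T=\sum_{t=1}^T\big[J(f,\pi^*)-J(f,\pi^t)\big].$$

**Model-learning.** Before episode $t$, a statistical model supplies a mean $\mu_t(s,a)\in\mathbb R^p$, an uncertainty $\sigma_t(s,a)\in[0,1]^p$ and a multiplier $\beta_t\ge1$. It is *calibrated* if $f$ lies in the box $\mu_t\pm\beta_t\sigma_t$ at every $(s,a)$.

**Assumption 1 (Calibrated model).** There are numbers $\beta$ and $I_T$ such that the following hold with probability at least $1-\delta$. For all $t\le T$ the model is calibrated and $\beta_t\le\beta$. Moreover, the visited states and actions satisfy $\sum_{t\le T}\sum_{n<N}|\sigma_t(s_{n,t},a_{n,t})|^2\le I_T$.

We need regularity only along $\pi^*$. For an episode $t$, a step $n$ and a coordinate $i$, define the error and the width

$$u(s)=[f-\mu_t]_i(s,\pi_n^*(s)),\qquad w(s)=\beta\,[\sigma_t]_i(s,\pi_n^*(s)).$$

The next two assumptions are required for all $t,n,i$ on the event of Assumption 1, where $|u|\le w$.

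**Assumption 2 (Continuity).** The functions $u$, $w$ and $s\mapsto[f]_i(s,\pi^*_n(s))$ are $L$-Lipschitz, with $L\ge1$.

**Assumption 3 (Smoothness).** There are a $C^2$ map $U$ from $\mathbb R^p$ into a Hilbert space and a vector $\vartheta$ with $\|\vartheta\|\le1$ such that $w=\|U\|$ and $u=\langle\vartheta,U\rangle$. Both $\sum_j\|\partial_jU\|^2$ and $\sum_{j,l}\|\partial_j\partial_lU\|^2$ are at most $L^2$.

Assumption 2 follows from the continuity assumptions of Curi et al. (2020). Assumption 3 holds for GP models when the kernel and $\pi^*$ are smooth (Appendix B).

### 2.2 Hallucination with a Restricted Class

Let $\mathcal E$ be a class of functions $\mathbb R^p\to[-1,1]$ that contains the constant $1$. In episode $t$, the algorithm picks a *scale* $b_t$ and considers the dynamics

$$\tilde f_n(s)=\mu_t(s,\pi_n(s))+b_t\,\sigma_t(s,\pi_n(s))\odot\eta_n(s),\tag{2}$$

where $\odot$ is the elementwise product and every coordinate of every $\eta_n$ belongs to $\mathcal E$. It plays

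$$\pi^t\in\operatorname*{argmax}_{\pi\in\Pi}\tilde J_t(\pi),\qquad \tilde J_t(\pi)=\sup_\eta J(\tilde f,\pi).\tag{3}$$

We assume that a maximizing policy exists. H-UCRL is the case of unrestricted $\mathcal E$ and $b_t=\beta_t$. We study the following classes.

- $\mathrm{Lip}(K)$ contains all $K$-Lipschitz functions into $[-1,1]$. The case $K=0$ is open-loop hallucination.
- $\mathrm{Tab}(m,\rho)$ contains the lookup tables that are constant on each of $m^p$ equal subcubes of $[-\rho,\rho]^p$, and on the complement of this cube.
- A general class has *VC dimension* $M$ if the family of sets $\{\eta>0\}$, $\eta\in\mathcal E$, does. For tables, $M=m^p+1$. For ReLU networks with a fixed architecture and clipped output, $M$ is finite even with unbounded weights (Bartlett et al., 2019).

## 3 Optimism without Realizability

### 3.1 Constructing the Hallucination Policy

Let $\bar V_n(y)$ be the expected future reward of $\pi^*$ on the true system when $s_{n+1}\sim\mathcal N(y,I)$. Gaussian smoothing gives $\bar V_n$ a bounded Hessian. Fix a coordinate $i$ and set

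$$g(s)=\partial_i\bar V_n\big(f(s,\pi_n^*(s))\big).$$

An error $e$ in this coordinate of the hallucinated mean contributes at least $ge-e^2/2$ to the value. So an error of size $\epsilon$ costs only $O(\epsilon^2)$ if it has the sign of $g$, or if $|g|=O(\epsilon)$.

We use this freedom to smooth $u/w$. For a length scale $\epsilon$ and a positive function $h\ge w$, define

$$\xi=\frac{u+(h-w)\chi}{h},\qquad \chi=\operatorname{clip}\Big(\frac{g}{\sqrt p\,L\epsilon},-1,1\Big).\tag{4}$$

Where $h=w$, this reproduces the true dynamics. Where $h>w$, it blends them with the uphill direction.

The choice $h=\max(w,L\epsilon)$ makes $\xi$ Lipschitz with constant $O(1/\epsilon)$ and loses $O(\epsilon^2)$ in value. For smooth models we raise $w$ only in its steep valleys. A smooth model cannot have many of these, which gains another factor $\epsilon$. Finally, inflating the scale by $\kappa$ allows the flatter policy $\eta=\xi/\kappa$. The construction is used only in the analysis.

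### 3.2 Theoretical Analysis

**General regret bound.** Let $\Gamma=2\beta^2\big(I_T+Np\log(1/\delta)\big)$.

**Theorem 1.** *Under Assumptions 1 and 2, run (3) with $b_t=\kappa\beta$ for some $\kappa\ge1$. With probability at least $1-2\delta$,*

$$R_T\le\kappa\sqrt{\Gamma T}+TD,$$

*where $D$ is as follows.*

*(a) If $\mathcal E=\mathrm{Lip}(K)$ with $K>0$, then $D=CNp^{3/2}L^2(\kappa K)^{-2}$.*

*(b) If Assumption 3 also holds, then $D=CNp^2L^2(\kappa K)^{-3}$.*

*(c) If all coordinates of $f$ are bounded by $F$ and $\mathcal E=\mathrm{Tab}(m,\rho)$ with $\rho=F+2\beta+\sqrt{2\log(2pNT)}$, then $D=CNp^{5/2}L^2\rho^2m^{-2}+1/T$.*

The proof is in Appendix A. The rewards need not be continuous, and no constant is raised to the power of the horizon.

**Gaussian process models.** For the squared exponential (SE) kernel and fixed $N,p,q$, the quantities $\beta$, $\Gamma$ and $L$ are polylogarithmic in $T$ (Appendix B). Take

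$$\kappa=\max\big(2,\,T^{1/6}K^{-2/3}\big)\ \text{in (a)},\qquad \kappa=\max\big(2,\,T^{1/8}K^{-3/4}\big)\ \text{in (b)},\qquad \kappa=2\ \text{in (c)}.$$

This gives the first three rates in the table. In particular, any fixed $K>0$ yields sublinear regret once the scale is inflated.

**Other parameterizations.** Curi et al. (2020, Appendix E) suggest learning the product $\sigma\eta$ directly. Clipping does this with a Lipschitz constant that does not grow as $\sigma$ shrinks. To reduce the number of parameters, we can exploit that the best hallucination depends on the state only through the confidence box.

**Proposition 1.** *Under Assumption 1, replace (2) by either of the following.*

*(i) $\tilde f_n=\mu_t+\operatorname{clip}(\zeta_n(s),-\beta\sigma_t,\beta\sigma_t)$, where the coordinates of $\zeta_n$ range over $L$-Lipschitz functions and Assumption 2 holds.*

*(ii) $\tilde f_n(s)$ is the lexicographically first maximizer of $P_n$ over the box $\mu_t\pm\beta\sigma_t$. Here $P_n$ ranges over polynomials of degree less than $\lceil12p(F+2\beta)^2+\log_2(2NT)\rceil$, and the coordinates of $f$ are bounded by $F$.*

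*Then $R_T\le\sqrt{\Gamma T}+1$ with probability at least $1-2\delta$.*

For SE models and fixed $p$, variant (ii) has polylogarithmically many parameters. Its price is a $p$-dimensional maximization in every simulated step.

## 4 Lower Bounds

All our lower bounds use one family of instances, with $N=1$, $\mathcal A=[-1,1]$ and $f\equiv0$.

**Model.** Each coordinate is modeled by a GP with unit noise variance and SE kernel $\exp(-|s-s'|^2/2-(a-a')^2/2)$. The prior mean of the first coordinate is

$$\mu_0(s,a)=\psi(s)\,a\,\mathrm e^{-a^2/2},$$

and the other prior means vanish. The function $\psi$ has norm at most one in the reproducing kernel Hilbert space (RKHS) of the SE kernel on $\mathbb R^p$. Since $a\,\mathrm e^{-a^2/2}$ has norm one, the prior error has norm at most one. With the usual multiplier $\beta_t$ (Appendix B), the model is calibrated for all $t$ with probability at least $1-\delta$.

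**Task.** There are two policies. The *idle* policy always plays $0$. The *active* policy plays $\phi(s_0)$ and then $1$, for a function $\phi:\mathbb R^p\to[-1,1]$. Let $\Phi$ be the standard normal distribution function and $0<\Delta\le1/4$. The rewards are $r_0=0$ and

$$r_1(s,a)=a^2\,2^{-1/2}\mathrm e^{-[s]_1^2/2}+(1-a^2)(1-2\Delta)\,\Phi([s]_1).$$

The active policy has value $1/2$ and the idle policy has value $1/2-\Delta$.

The active policy lands on the peak of its reward. No hallucination can make it look better than it is, and every failure to cancel $\mu_0$ makes it look worse. The idle policy sits on a slope, so its optimistic value grows with the scale. A small scale therefore underrates the active policy, and a large scale overrates the idle one.

**Theorem 2.** *In each case below, there is an instance of this family on which the stated bound holds whenever the model is calibrated throughout. The scales $b_t\ge2\beta_t$ are arbitrary and may depend on the history and on the instance.*

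*(a) Let $\mathcal E=\mathrm{Lip}(K)$ and $K,T\ge1$. With $p=1$ and a $1$-Lipschitz $\phi$, we have $R_T\ge c\,(T/K)^{2/3}$.*

*(b) Let $\mathcal E=\mathrm{Lip}(K)$ and $K,T\ge1$. With $p=1$ and $\phi=\sin$, we have $R_T\ge c\,T^{5/8}K^{-3/4}$. If the scales are at most $\bar b$, another such instance gives $R_T\ge c\,T(\bar bK)^{-3}$. For $K=0$, a single such instance gives $R_T\ge cT$ for all $T$.*

*(c) Let $\mathcal E$ have VC dimension at most $M\ge1$. With a $1$-Lipschitz $\phi$, we have $R_T\ge c_p\,TM^{-2/p}$ for all $T$, where $c_p>0$ depends only on $p$. Another instance, with $\phi\equiv1$, gives $R_T\ge c_{\mathcal E}T$ for all $T$ and some $c_{\mathcal E}>0$.*

*(d) For every $\mathcal E$ and $T$, we have $R_T\ge c\sqrt T$.*

The proof is in Appendix C. These instances satisfy the assumptions of the corresponding parts of Theorem 1, so every rate in the table is tight.

The bound $T(\bar bK)^{-3}$ shows that inflation is essential. With fixed $K$ and a polylogarithmic scale, the regret is linear up to logarithms. This covers the GP multiplier of Curi et al. (2020), which is at least $2\beta_t$ on the instances with $p=1$.

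## 5 Conclusions

Optimism by hallucination needs less than realizability, because errors that point uphill are almost free. It still needs a class that grows with the number of episodes, because hallucination cannot raise the value of a policy that already sits on a peak. We determined the required growth for Lipschitz constraints and for capacity constraints.

Our upper bounds assume Gaussian noise and exact optimization. Our lower bounds concern the policy search problem (3). They are not limits of the learning problem, and they do not cover replanning within an episode.

## Broader Impact

This work is theoretical. It shows that a calibrated model does not by itself guarantee exploration, which is relevant when such guarantees are used to justify experiments on physical systems.

# Appendix

Appendix A proves the upper bounds, Appendix B checks their assumptions for GP models, and Appendix C proves the lower bounds.

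## A Proofs for the Regret Upper Bounds

### A.1 Notation

We work on the event of Assumption 1. Write $f_n(s)=f(s,\pi_n^*(s))$. Let $V_n\in[0,1]$ be the value function of $\pi^*$ on the true system from step $n$, so that $\bar V_n(y)=\mathbb E\,V_{n+1}(y+\omega)$. The states under $\pi^*$ and hallucinated dynamics $\tilde f$ are denoted by $\tilde s_n$.

### A.2 Bounding the Regret

**Lemma 1.** *Suppose that all hallucinated dynamics lie in the box $\mu_t\pm\kappa\beta\sigma_t$ with $\kappa\ge1$, and that $\tilde J_t(\pi^*)\ge J(f,\pi^*)-D$ for all $t\le T$. Then $R_T\le\kappa\sqrt{\Gamma T}+TD$, outside a further event of probability at most $\delta$.*

*Proof.* Let $Y_t=\sum_{n<N}|\sigma_t(s_{n,t},a_{n,t})|^2$, and let $y_t$ be its expectation given the history and $\pi^t$. Any hallucinated dynamics satisfy $|\tilde f-f|\le2\kappa\beta|\sigma_t|$. By the chain rule, the KL divergence from the true to the hallucinated trajectory law of $\pi^t$ is at most $2\kappa^2\beta^2y_t$.

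Returns lie in $[0,1]$, so Pinsker's inequality gives $\tilde J_t(\pi^t)-J(f,\pi^t)\le\kappa\beta\sqrt{y_t}$. Since $\tilde J_t(\pi^t)\ge\tilde J_t(\pi^*)$, summing and applying Cauchy–Schwarz yields

$$R_T\le TD+\kappa\beta\Big(T\sum_ty_t\Big)^{1/2}.$$

We have $0\le Y_t\le Np$, and $\exp(-x)\le1-x/2$ on $[0,1]$. Hence $\exp\big(\sum_t(y_t/2-Y_t)/(Np)\big)$ has expectation at most one. By Markov's inequality, $\sum_ty_t\le2\sum_tY_t+2Np\log(1/\delta)$ with probability at least $1-\delta$. ∎

**Lemma 2.** *For any hallucinated dynamics,*

$$J(\tilde f,\pi^*)-J(f,\pi^*)=\sum_{n<N}\mathbb E\big[\bar V_n(\tilde f_n(\tilde s_n))-\bar V_n(f_n(\tilde s_n))\big].\tag{5}$$

*For unit vectors $x$, we have $|\partial_x^j\bar V_n|\le\sqrt{j!}$ and $|\partial_x^2\bar V_n|\le1$. Consequently, with $e=\tilde f_n-f_n$,*

$$\bar V_n(\tilde f_n)-\bar V_n(f_n)\ge\sum_{i=1}^p\big(g_ie_i-e_i^2/2\big),\qquad g_i=\partial_i\bar V_n(f_n).\tag{6}$$

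*Under Assumption 2, each $g_i$ is $\sqrt p\,L$-Lipschitz.*

*Proof.* The $n$th summand in (5) equals $\mathbb E\big[V_{n+1}(\tilde s_{n+1})-V_n(\tilde s_n)+r_n(\tilde s_n,\pi_n^*(\tilde s_n))\big]$, and the sum telescopes.

Differentiating the Gaussian density gives $\partial_x^j\bar V_n(y)=\mathbb E[V_{n+1}(y+\omega)H_j(Z)]$. Here $Z=\langle x,\omega\rangle$, and $H_j$ is the Hermite polynomial with $\mathbb EH_j(Z)^2=j!$. Cauchy–Schwarz proves the first bound. For $j=2$, using $V_{n+1}\in[0,1]$ and $\mathbb E[Z^2-1]=0$ gives the bound $\frac12\mathbb E|Z^2-1|\le1$.

Taylor's theorem now gives (6). The last claim follows because $f_n$ is $\sqrt p\,L$-Lipschitz. ∎

### A.3 Lipschitz Hallucination Policies

Fix $t,n,i$ and drop the index $i$.

**Lemma 3.** *Let $h>0$ be locally Lipschitz with $h\ge w$. Suppose that $|\nabla u|,|\nabla w|,|\nabla h|\le h/\epsilon$ almost everywhere, and that $w\le2L\epsilon$ on $\{h>w\}$. Then $\xi$ in (4) takes values in $[-1,1]$ and is $5/\epsilon$-Lipschitz. Its error $e=w\xi-u$ satisfies*

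$$ge-e^2/2\ge-6\sqrt p\,L\epsilon\;w\,\mathbf 1\{h>w\}.$$

*Proof.* Since $|u|\le w$ and $|\chi|\le1$, we have $|\xi|\le1$. Almost everywhere,

$$\nabla\xi=\frac{\nabla u+\chi(\nabla h-\nabla w)-\xi\nabla h}{h}+\frac{h-w}{h}\nabla\chi .$$

The first term has norm at most $4/\epsilon$. The second has norm at most $1/\epsilon$, by Lemma 2. Since $\xi$ is locally Lipschitz on $\mathbb R^p$, it is $5/\epsilon$-Lipschitz.

A direct calculation gives

$$e=\frac{h-w}{h}\,(w\chi-u),\qquad\text{so}\qquad|e|\le2w\,\mathbf 1\{h>w\}.$$

If $|g|\ge\sqrt p\,L\epsilon$, then $\chi=\operatorname{sign}g$ and $ge\ge0$. In all cases, therefore,

$$ge-e^2/2\ge-\big(2\sqrt p\,L\epsilon\,w+2w^2\big)\mathbf 1\{h>w\}.$$

The claim follows from $w\le2L\epsilon$ on $\{h>w\}$. ∎

The next lemma controls the steep valleys of the width. It holds for every data set.

**Lemma 4.** *Under Assumption 3, let $G=\big(\sum_j\|\partial_jU\|^2\big)^{1/2}$. Let $s=Y+\omega$, where $\omega$ is standard Gaussian and independent of $Y$. For every $\epsilon>0$,*

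$$\mathbb E\big[G(s)\,\mathbf 1\{w(s)\le2\epsilon G(s)\}\big]\le34\sqrt p\,L\epsilon .$$

*Proof.* For $\tau>0$, define

$$z=\big(\langle U,\partial_jU\rangle\big)_{j\le p},\qquad Q=(w^2+\epsilon^2G^2+\tau)^{1/2}.$$

By Cauchy–Schwarz and Assumption 3,

$$|z|\le wG,\qquad \operatorname{div}z\ge G^2-\sqrt p\,Lw,\qquad \big|\tfrac12\nabla G^2\big|\le GL.$$

We also have $Q\nabla Q=z+\frac{\epsilon^2}2\nabla G^2$. Therefore

$$\operatorname{div}\frac zQ\;\ge\;\frac{G^2}{Q}-\frac{\sqrt p\,Lw}{Q}-\frac{w^2G^2}{Q^3}-\frac{\epsilon^2wG^2L}{Q^3}\;\ge\;\frac{\epsilon^2G^4}{Q^3}-(\sqrt p+1)L .$$

The field $z/Q$ is $C^1$, has bounded derivative, and has norm at most $L$. Gaussian integration by parts gives

$$\mathbb E\operatorname{div}(z/Q)=\mathbb E\langle\omega,z/Q\rangle\le\sqrt p\,L.$$

Thus $\mathbb E[\epsilon^2G^4/Q^3]\le3\sqrt p\,L$. Let $\tau\downarrow0$. On $\{w\le2\epsilon G,\ G>0\}$, the integrand increases to a limit of at least $G/(5^{3/2}\epsilon)$. Monotone convergence and $3\cdot5^{3/2}\le34$ finish the proof. ∎

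### A.4 Proofs of Theorem 1 and Proposition 1

By Lemma 1, it suffices in each case to find a hallucination that makes (5) at least $-D$.

*Proof of Theorem 1(a).* Set $\epsilon=5/(\kappa K)$ and $h=\max(w,L\epsilon)$. Lemma 3 applies, and $\eta=\xi/\kappa$ belongs to $\mathrm{Lip}(K)$. The resulting error in (2) is $w\xi-u$. Each of the $Np$ terms in (5) and (6) is at least $-6\sqrt p\,L^2\epsilon^2$. ∎

*Proof of Theorem 1(b).* Again set $\epsilon=5/(\kappa K)$. We may assume $\epsilon\le1$, since otherwise $D\ge1$ for $C\ge125$. Take

$$h=\max(w,\ \epsilon G+\epsilon^2L).$$

Almost everywhere, $|\nabla u|,|\nabla w|\le G$ and $|\nabla G|\le L$. Hence $|\nabla h|\le\max(G,\epsilon L)\le h/\epsilon$. On $\{h>w\}$ we have $w\le2L\epsilon$, so Lemma 3 applies and we take $\eta=\xi/\kappa$.

On $\{h>w\}$, either $G\le\epsilon L$ and $w\le2\epsilon^2L$, or $G>\epsilon L$ and $w\le2\epsilon G$. Every $\tilde s_n$ has the form required by Lemma 4, so

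$$\mathbb E\big[w\,\mathbf 1\{h>w\}\big]\le2\epsilon^2L+68\sqrt p\,L\epsilon^2\le70\sqrt p\,L\epsilon^2 .$$

Each of the $Np$ terms therefore has expectation at least $-420\,pL^2\epsilon^3$. ∎

*Proof of Theorem 1(c).* The subcubes have diameter $\epsilon=2\rho\sqrt p/m$. Consider a subcube on which $w$ is not identically zero. If $g\ge0$ at its center, let $\xi$ be the supremum of $u/w$ over its points with $w>0$. Otherwise, let $\xi$ be the infimum. Set $\xi=0$ on all remaining cells, and let $\eta=\xi/\kappa$.

Consider the case of the supremum, as the other is symmetric. There $e=w\xi-u\ge0$. For $s,s'$ in the subcube with $w(s')>0$,

$$w(s)\frac{u(s')}{w(s')}-u(s)\le|w(s)-w(s')|+|u(s')-u(s)|\le2L\epsilon,$$

so $e\le2L\epsilon$. If $ge<0$, then $g$ has changed sign within the subcube, so $|g|\le\sqrt p\,L\epsilon$. On subcubes with $w\equiv0$ we have $e=0$. Hence $ge-e^2/2\ge-4\sqrt p\,L^2\epsilon^2$ throughout $[-\rho,\rho]^p$.

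Outside this cube, the integrand in (5) is at least $-1$. The coordinates of $\tilde f_n$ are bounded by $F+2\beta$, so each $\tilde s_n$ falls outside with probability at most $1/(NT)$. In total, (5) is at least $-4Np^{3/2}L^2\epsilon^2-1/T$. ∎

*Proof of Proposition 1.* In (i), the choice $\zeta=u$ reproduces $f$ along $\pi^*$, so $D=0$.

In (ii), all boxes lie in the ball of radius $\rho'=\sqrt p\,(F+2\beta)$. Let $j$ be the integer in the statement, and let $P_n$ be the Taylor polynomial of $\bar V_n$ at zero of degree $j-1$. By Lemma 2 and $j!\ge(j/3)^j$, its error on this ball is at most

$$\frac{\rho'^{\,j}}{\sqrt{j!}}\le\Big(\frac{3\rho'^2}{j}\Big)^{j/2}\le2^{-j}\le\frac1{2NT}.$$

The box contains $f_n$, so $P_n(\tilde f_n)\ge P_n(f_n)$. Each summand of (5) is thus at least $-1/(NT)$, and $D=1/T$. In both cases, apply Lemma 1 with $\kappa=1$. ∎

## B Gaussian Process Models

Let $\varphi$ be the feature map of a kernel bounded by one. Suppose that a coordinate of $f$ minus its prior mean equals $\langle\theta,\varphi\rangle$, with $\|\theta\|\le B$ and $B\ge1$. Let $\Lambda_t=\mathrm{Id}+\sum\varphi\otimes\varphi$, where the sum runs over the data before episode $t$, and let $\hat\theta_t$ be the ridge estimate. Then $\sigma_t=\|\Lambda_t^{-1/2}\varphi\|$.

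By Abbasi-Yadkori (2012), with probability at least $1-\delta$, for all $t$ and all coordinates,

$$\|\Lambda_t^{1/2}(\theta-\hat\theta_t)\|\le\beta_t:=B+\sqrt{\log\det\Lambda_t+2\log(p/\delta)} .$$

This implies calibration. Now set

$$U(s)=\beta\Lambda_t^{-1/2}\varphi(s,\pi_n^*(s)),\qquad\vartheta=\Lambda_t^{1/2}(\theta-\hat\theta_t)/\beta .$$

Then $w=\|U\|$ and $u=\langle\vartheta,U\rangle$. Since $\Lambda_t\succeq\mathrm{Id}$, the Lipschitz constant and derivatives of $U$ are at most $\beta$ times those of $s\mapsto\varphi(s,\pi_n^*(s))$. Curi et al. (2020, Appendix G) use the same argument for $\sigma_t$.

The SE feature map has bounded derivatives of all orders. Suppose that the prior mean is bounded and Lipschitz. Then Assumption 2 holds with $L=O(\beta)$ if $\pi^*$ is Lipschitz. Assumption 3 holds as well if $\pi^*$ is $C^2$ with bounded first and second derivatives.

Since $f$ is bounded, all visited states lie in a ball of radius $O(\sqrt{\log(T/\delta)})$ with high probability. On this ball, $\log\det\Lambda_T$ and $I_T$ are polylogarithmic in $T$ (Srinivas et al., 2010; Curi et al., 2020, Appendices H and I).

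## C Proofs for the Regret Lower Bounds

### C.1 Reduction to an Approximation Problem

For $b>0$ and $\eta\in\mathcal E$, define

$$y_0(s)=\mu_0(s,\phi(s))+b\sqrt{1-\mathrm e^{-\phi(s)^2}}\;\eta(s),\qquad d(b)=\inf_{\eta\in\mathcal E}\mathbb E\min\big(1,y_0(s_0)^2\big).$$

Thus $d(b)$ measures how well the class can cancel the prior mean along the active policy.

**Lemma 5.** *Suppose that for all $t\le T$ the model is calibrated, $b_t\ge2\beta_t$, and*

$$0<\Delta\le\tfrac1{100}\max\big\{d(b_t),\ \min(1,b_t/\sqrt T)\big\}.$$

*Then (3) plays the idle policy in each of the first $T$ episodes, so $R_T=T\Delta$.*

*Proof.* We use induction on $t$. Only the first state coordinate affects the reward, so we omit the others. If all earlier episodes were idle, then all data have $a=0$. Because the kernel factorizes,

$$\mu_t(s,a)=\mu_0(s,a)+\mathrm e^{-a^2/2}\mu_t(s,0),\qquad\sigma_t^2(s,a)=1-\mathrm e^{-a^2}+\mathrm e^{-a^2}\sigma_t^2(s,0).\tag{7}$$

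Let $v(s)=b_t\sigma_t(s,0)$ and $S=\mathbb E\min(1,v(s_0))$. Since $\|\Lambda_t\|\le t$, we have $\sigma_t^2\ge1/T$, and so $S\ge\min(1,b_t/\sqrt T)$. Calibration and $f\equiv0$ give $|\mu_t(s,0)|\le v(s)/2$.

If the next state has mean $y$, the idle and active policies earn

$$(1-2\Delta)\,\Phi(y/\sqrt2)\qquad\text{and}\qquad\tfrac12-\lambda(y),\quad\text{where }\lambda(y)=\tfrac12\big(1-\mathrm e^{-y^2/4}\big).$$

For the idle policy, $\eta\equiv1$ gives $y\ge v/2$. By concavity, $\Phi(v/\sqrt8)-\frac12\ge\frac18\min(1,v)$. As $1-2\Delta\ge\frac12$,

$$\tilde J_t(\text{idle})\ge\tfrac12-\Delta+S/16 .$$

For the active policy and any $\eta$, (7) gives $|y-y_0|\le3v/2$. The function $\lambda$ takes values in $[0,\frac12]$, is $\frac14$-Lipschitz, and satisfies $\lambda(y)\ge\frac1{10}\min(1,y^2)$. Hence

$$\lambda(y)\ge\tfrac1{10}\min(1,y_0^2)-\tfrac12\min(1,v).$$

Together with $\lambda\ge0$, this yields

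$$\tilde J_t(\text{active})\le\tfrac12-\big(d(b_t)/10-S/2\big)_+ .$$

Finally, $S/16+(d/10-S/2)_+$ is at least $S/16$. It is also at least $S/16+\frac18(d/10-S/2)=d/80$. Therefore

$$\tilde J_t(\text{idle})-\tilde J_t(\text{active})\ge\tfrac1{80}\max\{d(b_t),S\}-\Delta>0.\qquad∎$$

### C.2 Approximation Bounds

**Lemma 6.** *Let $p=1$, $\psi(s)=\mathrm e^{-s^2/2}$ and $\phi(s)=\ell\sin(s/\ell)$ with $0<\ell\le1$. For $\mathcal E=\mathrm{Lip}(K)$,*

$$d(b)\ge c\,x_0^3/\ell,\qquad x_0=\min\big(\ell,\ 1/(20bK)\big),$$

*where $x_0=\ell$ if $K=0$.*

*Proof.* Where $\phi\ne0$, we can write

$$y_0=\sqrt{1-\mathrm e^{-\phi^2}}\,\big(\varrho\operatorname{sign}\phi+b\eta\big),\qquad\varrho=\psi\sqrt{\phi^2/(\mathrm e^{\phi^2}-1)} .$$

On $[-2,2]$ we have $\varrho\ge\mathrm e^{-2}/\sqrt{\mathrm e-1}\ge0.1$ and $\sqrt{1-\mathrm e^{-\phi^2}}\ge0.79|\phi|$.

Let $z\in[-1,1]$ be a zero of $\phi$, and let $0<x\le x_0$. Between $z-x$ and $z+x$, the term $\varrho\operatorname{sign}\phi$ changes by at least $0.2$. The term $b\eta$ changes by at most $2bKx\le0.1$. So their sum has magnitude at least $0.05$ at one of the two points. Since $|\phi(z\pm x)|\ge x\sin1$, we get $|y_0|\ge x/40$ at that point.

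The Gaussian density is bounded below on $[-2,2]$. Integrating over $x$ shows that each such zero contributes at least $c\,x_0^3$ to the expectation. There are at least $1/(\pi\ell)$ such zeros, and the intervals $[z-x_0,z+x_0]$ are disjoint. ∎

Write $\operatorname{sgn}\eta=1$ if $\eta>0$, and $\operatorname{sgn}\eta=-1$ otherwise.

**Lemma 7.** *If $\mathcal E$ has VC dimension at most $M\ge1$, there is a $1$-Lipschitz function $\phi_*:\mathbb R^p\to[-1,1]$ with*

$$\gamma:=\inf_{\eta\in\mathcal E}\int_{[0,1]^p}\phi_*^2\;\mathbf 1\{\operatorname{sgn}\eta=\operatorname{sgn}\phi_*\}\ \ge\ c_pM^{-2/p}.$$

*Proof.* Let $m=\lceil(40M)^{1/p}\rceil$ and $H=m^p$. Split $[0,1]^p$ into cubes $z_j+Q$, $j\le H$, where $Q=[0,1/m]^p$. For signs $\tau\in\{\pm1\}^H$, define

$$\phi_\tau(z_j+x)=\tau_j\operatorname{dist}(x,\partial Q),$$

and set $\phi_\tau=0$ outside $[0,1]^p$. This function is $1$-Lipschitz. The integral in the statement, with $\phi_\tau$ in place of $\phi_*$, equals

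$$\int_Q\operatorname{dist}(x,\partial Q)^2\sum_{j\le H}\frac{1+\tau_j\operatorname{sgn}\eta(z_j+x)}2\,dx .$$

Draw $\tau$ uniformly at random. For fixed $x$, Sauer's lemma bounds the number of sign vectors $(\operatorname{sgn}\eta(z_j+x))_j$ by $(\mathrm eH/M)^M$. Massart's lemma (see Shalev-Shwartz and Ben-David, 2014) and $H\ge40M$ then give

$$\mathbb E_\tau\inf_\eta\sum_j\tau_j\operatorname{sgn}\eta(z_j+x)\ge-\sqrt{2HM\log(\mathrm eH/M)}\ge-H/2 .$$

Choose a near-minimizer $\eta_\tau$ of the integral for each of the finitely many $\tau$, and integrate this bound over $x$. It follows that for some $\tau$ the infimum is at least $\frac H4\int_Q\operatorname{dist}(x,\partial Q)^2dx$. This is a positive multiple of $m^{-2}$ that depends only on $p$. ∎

### C.3 Proof of Theorem 2

In each case we choose $\Delta$ to satisfy the condition of Lemma 5 for all admissible scales. Unless stated otherwise, $\psi(s)=\mathrm e^{-|s|^2/2}$, which has RKHS norm one.

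*(a)* Let $b^*=T^{1/6}K^{-2/3}$, and apply Lemma 6 with $\ell=1/(20b^*K)\le1$. For $b\le b^*$ we have $x_0=\ell$, so $d(b)\ge c\,T^{-1/3}K^{-2/3}$. For $b>b^*$ we have $\min(1,b/\sqrt T)\ge T^{-1/3}K^{-2/3}$. Thus $\Delta=c\,T^{-1/3}K^{-2/3}$ is admissible.

*(b)* Take $\ell=1$. For $K\ge1$ and $b\ge2$, Lemma 6 gives $d(b)\ge c\,(bK)^{-3}$. Splitting at $b^*=T^{1/8}K^{-3/4}$ as in (a) shows that $\Delta=c\,T^{-3/8}K^{-3/4}$ is admissible. If $b_t\le\bar b$, then $\Delta=c\,(\bar bK)^{-3}$ is admissible. If $K=0$, then $d(b)\ge c$ for all $b$, and a constant $\Delta$ works for all $T$.

*(c)* Take $\phi=\phi_*$ from Lemma 7. Wherever $\operatorname{sgn}\eta=\operatorname{sgn}\phi_*$, the two terms of $y_0$ do not have opposite signs. At such points of $[0,1]^p$,

$$|y_0|\ge|\mu_0(s,\phi_*(s))|\ge\mathrm e^{-(p+1)/2}|\phi_*(s)|.$$

The Gaussian density is bounded below on this cube. Hence $d(b)\ge c_pM^{-2/p}$ for every $b$, after decreasing $c_p$. The corresponding $\Delta$ does not depend on $T$.

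For the second claim, take $\phi\equiv1$, so that $y_0=\mathrm e^{-1/2}\psi+b\sqrt{1-1/\mathrm e}\;\eta$. The SE RKHS is dense in $C([0,1]^p)$ (Steinwart and Christmann, 2008). Choose $\psi_0$ in it with $|\psi_0-\phi_*|\le\sqrt\gamma/4$ on the cube, and let $\psi=\psi_0/\max(1,\|\psi_0\|)$.

Points with $|\phi_*|<\sqrt\gamma/2$ contribute at most $\gamma/4$ to the integral in Lemma 7. At all other points, $\psi_0$ has the sign of $\phi_*$ and $|\psi_0|\ge|\phi_*|/2$. The preceding argument then gives $\inf_bd(b)>0$, so a constant $\Delta$ is admissible.

*(d)* Since $b_t\ge2$, the choice $\Delta=T^{-1/2}/100$ is admissible for any class. ∎
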